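\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bt}{\bs{\theta}}
\newcommand{\bp}{\bs{\phi}}
\newcommand{\bg}{\bs{\gamma}}
\newcommand{\ba}{\bs{\alpha}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{A Short Convergence Proof for the Expectation-Maximization Algorithm with Mixed-Integer Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The expectation-maximization (EM) algorithm is often run on models that have both continuous and discrete parameters. Joseph gave four conditions under which its iterates approach a set on which the likelihood is constant and is stationary in the continuous parameters. This paper proves that theorem from Jensen's inequality, one passage to the limit, and one symmetric difference. The proof uses only two of the four conditions. It needs neither Zangwill's theory of closed maps nor the usual lemma equating the gradients of the likelihood and its surrogate. As an application, we analyze a sparse Bayesian learning algorithm for linear systems with missing outputs, and correct its convergence guarantee at limit points where a variance is zero.
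\end{abstract}

\section{Introduction}
The expectation-maximization (EM) algorithm~\cite{dlr} fits a latent variable model by repeatedly maximizing a surrogate for the likelihood. Wu~\cite{wu} derived its standard convergence guarantee, for continuous parameters, from Zangwill's theorem on closed point-to-set maps~\cite{zangwill}. Some applications also have discrete parameters. One is the variant of sparse Bayesian learning (SBL)~\cite{wipf} in~\cite{jv}, which estimates a vector of variances together with a binary pattern of missing outputs. Joseph~\cite[Theorem~1]{joseph} extended Wu's guarantee to such problems. That proof establishes strict ascent at nonstationary points through four lemmas, and then carries out Zangwill's argument with two nested subsequences.

The literature on continuous parameters also has proofs without closed maps. They show that a limit point optimizes its own surrogate~\cite{ch,rhl,bp}. The simplest that we know, and the closest to ours, is due to Razaviyayn, Hong, and Luo~\cite[Proposition~1, Theorem~1, Corollary~1]{rhl}. It is stated for closed convex sets, but it can be adapted to the mixed setting. One chain of inequalities gives monotonicity. A second chain, which interlaces the indices $r_j+1$ and $r_{j+1}$ of a subsequence, gives optimality for the limiting surrogate. The first-order condition for that surrogate is then transferred to the objective by a separate proposition, which shows that the two functions have equal derivatives.

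We make two contributions. The main one is a shorter proof of Joseph's theorem. Like the proofs above, it fixes a competitor in the M-step and passes to the limit. However, a single inequality between increments replaces both chains of~\cite{rhl}. Also, a one-line symmetric difference replaces both the first-order condition for the surrogate and the proposition on equal derivatives: the surrogate's derivative cancels, so we never have to determine it. The second contribution is an analysis of the algorithm of~\cite{jv} by the same inequality, which shows that the guarantee in~\cite[Theorem~2]{joseph} needs a correction on the boundary.

\section{EM Model and Convergence Theorem}\label{sec:main}
Let $\bs{Y}$ be the observations and $\bs{X}$ the latent data, with joint density $p(\bs{Y},\bs{X};\bt)$. The parameter is
\begin{equation}
\bt=(\bg,\ba)\in\bs{\Theta}\subseteq\R^N\times\mathbb{H},
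\end{equation}
where $\mathbb{H}\subset\R^K$ is finite. The log-likelihood is $L(\bt)=\log p(\bs{Y};\bt)$. Given the current estimate $\bp$, the E-step forms
\begin{equation}
Q(\bt;\bp)=\E_{\bs{X}|\bs{Y},\bp}\{\log p(\bs{Y},\bs{X};\bt)\},
\end{equation}
and the M-step selects any maximizer:
\begin{equation}\label{eq:mstep}
\bt^{(r+1)}\in\mathcal{G}(\bt^{(r)})=\underset{\bt\in\bs{\Theta}}{\arg\max}\;Q(\bt;\bt^{(r)}).
\end{equation}
We write $\Omega$ for the set of limit points of the iterates, and
\begin{equation}
\mathcal{S}_*=\{\bt\in\bs{\Theta}:\nabla_{\bg}L(\bt)=\bs{0}\}.
\end{equation}

We keep the regularity conventions that are implicit in~\cite{joseph}, where they are used in Lemma~6 and in equation~(30). The functions $L$ and $Q$ are finite, and $L$ is continuous in $\bg$. At each limit point $\bt_*=(\bg_*,\ba_*)$, the vector $\bg_*$ is interior to $\{\bg:(\bg,\ba_*)\in\bs{\Theta}\}$, and both $L$ and $Q(\,\cdot\,;\bt_*)$ have partial derivatives in $\bg$. We show below that the result is false without interiority or without the derivatives of $Q$.

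\begin{theorem}[{cf.~\cite[Theorem~1]{joseph}}]\label{thm:main}
For a sequence $\{\bt^{(r)}\}_{r\ge0}$ satisfying \eqref{eq:mstep}, consider the following conditions.
\begin{enumerate}
\item $L$ is bounded above on $\bs{\Theta}$.
\item $\{\bt\in\bs{\Theta}:L(\bt)\ge L(\bt^{(r)})\}$ is compact for each $r\ge1$.
\item For each $\ba$, the map $\bg\mapsto\mathcal{G}(\bg,\ba)$ has a closed graph.
\item For each $\ba$ and $\ba'$, the function $Q((\bg,\ba);(\bg',\ba'))$ is continuous in $(\bg,\bg')$.
\end{enumerate}
If Conditions 2 and 4 hold, and in particular if all four hold, then $\Omega$ is a nonempty subset of $\mathcal{S}_*$, the function $L$ is constant on $\Omega$, and $\operatorname{dist}(\bt^{(r)},\Omega)\to0$.
\end{theorem}
\begin{proof}
The full argument is in Appendix~\ref{app:main}.
\end{proof}

The four conditions are those of~\cite{joseph}. A remark after the proof shows that Condition~3 can replace Condition~4. The theorem of~\cite{joseph} is therefore covered even if its continuity condition is read in each variable separately.

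To see why the conventions are needed, let $\mathbb{H}$ be a singleton, let $Y\sim\mathcal{N}(\gamma,1)$ and $X\sim\mathcal{N}(c\sqrt{|\gamma|},1)$ be independent, and observe $Y=1$. Up to constants, $L(\gamma)=-(\gamma-1)^2/2$ and
\begin{equation}
Q(\gamma;\gamma')=L(\gamma)-\frac{c^2}{2}\Big(\sqrt{|\gamma|}-\sqrt{|\gamma'|}\Big)^2.
\end{equation}
Take either $c=0$ and $\bs{\Theta}=(-\infty,0]$, or $c=2$ and $\bs{\Theta}=\R$. In both cases all four conditions hold, yet EM started at $0$ stays there, although $L'(0)=1$. The first case violates only interiority, and the second only the differentiability of $Q$.

\section{Application to Kalman SBL with Missing Outputs}\label{sec:sbl}
The algorithm of~\cite{jv} estimates the states of the system
\begin{equation}
\bs{x}_k=\bs{D}\bs{x}_{k-1}+\bs{u}_k,\qquad
\bs{y}_k=\alpha_k\bs{A}\bs{x}_k+\bs{w}_k,
\end{equation}
for $k=1,\ldots,K$, where $\bs{x}_0=\bs{0}$ and $\bs{A}\in\R^{m\times N}$. The inputs $\bs{u}_k\sim\mathcal{N}(\bs{0},\operatorname{diag}\{\bg\})$ and the noise terms $\bs{w}_k\sim\mathcal{N}(\bs{0},\sigma^2\bs{I})$ are modeled as independent. The pattern $\ba\in\{0,1\}^K$ has a known Markov prior $p(\ba)$, whose support we take as $\mathbb{H}$.

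Let $\bs{z}_i\in\R^K$ collect the $i$th entries of the inputs. The stacked output has the form $\bs{y}=\sum_i\bs{\Phi}_i\bs{z}_i+\bs{w}$, where the matrices $\bs{\Phi}_i=\bs{\Phi}_i(\ba)$ do not depend on $\bg$. Its covariance and the objective are
\begin{align}
\bs{\Sigma}&=\sigma^2\bs{I}+\sum_{i=1}^N\gamma_i\bs{\Phi}_i\bs{\Phi}_i^{\T},\\
L(\bt)&=\log p(\ba)-\frac12\log|2\pi\bs{\Sigma}|-\frac12\bs{y}^{\T}\bs{\Sigma}^{-1}\bs{y}.\label{eq:cost}
\end{align}
The algorithm is \eqref{eq:mstep} on $(0,\infty)^N\times\mathbb{H}$, with $\log p(\ba)$ added to $Q$. For this reason we have added the same term to $L$, which does not change $\nabla_{\bg}L$.

\begin{theorem}\label{thm:sbl}
Let $\sigma^2>0$ and $\bt^{(0)}\in(0,\infty)^N\times\mathbb{H}$. Then the iterates are bounded and approach their limit set $\Omega\subset[0,\infty)^N\times\mathbb{H}$. On $\Omega$, the function $L$ is constant and
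\begin{equation}\label{eq:slack}
\gamma_i\,\frac{\partial L}{\partial\gamma_i}(\bt)=0,\qquad i=1,\ldots,N.
\end{equation}
In particular, $\nabla_{\bg}L=\bs{0}$ at every limit point whose variances are all positive.
\end{theorem}
\begin{proof}
The argument is in Appendix~\ref{app:sbl}.
\end{proof}

The statement in~\cite[Theorem~2]{joseph} omits the factor $\gamma_i$ in \eqref{eq:slack}, but this factor is necessary. Take $K=1$, $N=m=2$, $\bs{A}=\bs{I}$, $\sigma^2=1$, $\bs{y}=(3,0)$, and a uniform prior on $\alpha$. At $\bg=(8,s)$ and $\alpha=1$, the posterior of $\bs{u}_1$ has mean $(8/3,0)$ and variances $8/9$ and $s/(1+s)$. The next variance vector is thus $(8,s/(1+s))$. The M-step keeps $\alpha=1$, because $\E\|\bs{y}-\bs{u}_1\|^2<2<\|\bs{y}\|^2$. Starting from $s=1$, we get $\bg^{(r)}=(8,1/(r+1))\to(8,0)$, where $\partial L/\partial\gamma_2=-1/2$. Boundary limit points of EM are studied more generally in~\cite{ch}.

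\section{Conclusion}
We proved the convergence theorem for mixed-integer EM directly from Jensen's inequality, without a closed iteration map or a gradient identity. The discrete parameters enter only through the fact that they are eventually constant along a convergent sequence. The same bound on increments gives a guarantee for Kalman SBL that remains valid when variances tend to zero. Neither result asserts that the iterates converge to a single point.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Inequality \eqref{eq:jensen} below is the basic EM inequality of~\cite{dlr}. Its consequence \eqref{eq:gain} is familiar from rate estimates for majorization-minimization, such as~\cite[Proposition~2.8]{lange}. The cancellation in \eqref{eq:reflect} is a classical device for studying extrema through symmetric differences~\cite{zygmund}. The proof does not rely on any of these references.

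\begin{proof}
Since $\mathbb{H}$ is finite, $\ba$ is eventually constant along any convergent sequence. Hence $L$ is continuous on $\bs{\Theta}$ and, by Condition~4, $\Delta(\bt;\bp)=Q(\bt;\bp)-Q(\bp;\bp)$ is continuous on $\bs{\Theta}\times\bs{\Theta}$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\begin{split}
\Delta(\bt;\bp)&\le\log\E_{\bs{X}|\bs{Y},\bp}\left\{\frac{p(\bs{Y},\bs{X};\bt)}{p(\bs{Y},\bs{X};\bp)}\right\}\\
&\le\log\frac{\int p(\bs{Y},\bs{X};\bt)\,d\bs{X}}{p(\bs{Y};\bp)}=L(\bt)-L(\bp).
\end{split}
\end{equation}
So, by the M-step, every $\bt\in\bs{\Theta}$ satisfies
\begin{equation}\label{eq:gain}
\Delta(\bt;\bt^{(r)})\le\Delta(\bt^{(r+1)};\bt^{(r)})\le L(\bt^{(r+1)})-L(\bt^{(r)}).
\end{equation}

The choice $\bt=\bt^{(r)}$ shows that $L(\bt^{(r)})$ is nondecreasing. By Condition~2, the iterates then lie in a compact subset of $\bs{\Theta}$, so $\emptyset\ne\Omega\subseteq\bs{\Theta}$ and $\operatorname{dist}(\bt^{(r)},\Omega)\to0$. Fix $\bt_*\in\Omega$. Monotonicity and continuity give $L(\bt^{(r)})\to L(\bt_*)$, so $L$ is constant on $\Omega$. Taking limits at both ends of \eqref{eq:gain}, along a subsequence tending to $\bt_*$, gives
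\begin{equation}\label{eq:limit}
\Delta(\bt;\bt_*)\le0\qquad\text{for all }\bt\in\bs{\Theta}.
\end{equation}

Let $\bs{e}$ be the unit vector of a coordinate $\gamma_i$. For small $|t|$, add \eqref{eq:jensen} at $(\bt_*+t\bs{e};\bt_*)$ to \eqref{eq:limit} at $\bt_*-t\bs{e}$:
\begin{multline}\label{eq:reflect}
L(\bt_*+t\bs{e})-L(\bt_*)\\
\ge\Delta(\bt_*+t\bs{e};\bt_*)+\Delta(\bt_*-t\bs{e};\bt_*)=o(t),
\end{multline}
because $\Delta(\bt_*;\bt_*)=0$ and the two linear terms cancel. Dividing by $t$ and letting $t\to0$ from each side yields $\partial L(\bt_*)/\partial\gamma_i=0$. Hence $\bt_*\in\mathcal{S}_*$.
\end{proof}

\emph{Remark.} Condition~4 was used only to obtain \eqref{eq:limit}. If Condition~3 is assumed instead, one can borrow Zangwill's step. Refine the subsequence so that $\bt^{(r+1)}$ tends to some $\hat{\bt}\in\Omega$. Then $\hat{\bt}\in\mathcal{G}(\bt_*)$, and so $\Delta(\bt;\bt_*)\le\Delta(\hat{\bt};\bt_*)\le L(\hat{\bt})-L(\bt_*)=0$.

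\section{Proof of Theorem~\ref{thm:sbl}}\label{app:sbl}
The level sets of \eqref{eq:cost} need not be compact, so we use \eqref{eq:gain} directly. It remains valid with the prior, which adds the same term to both ends of \eqref{eq:jensen}. The resulting estimate \eqref{eq:ratio} is a divergence bound of the kind obtained for exponential families in~\cite{kks}.

\begin{proof}
The states and inputs are related by a linear map of determinant one, so we may take the inputs as the latent data. The part of $Q(\bt;\bt^{(r)})$ that involves $\bg$ is
\begin{equation}
-\frac12\sum_{i=1}^N\left(K\log\gamma_i+\frac{\E\|\bs{z}_i\|^2}{\gamma_i}\right),
\end{equation}
where $\E$ is the posterior expectation at $\bt^{(r)}$. Thus $\gamma_i^{(r+1)}=\E\|\bs{z}_i\|^2/K>0$. With all quantities evaluated at $\bt^{(r)}$, the posterior of $\bs{z}_i$ has mean $\gamma_i\bs{\Phi}_i^{\T}\bs{\Sigma}^{-1}\bs{y}$ and covariance $\gamma_i\bs{I}-\gamma_i^2\bs{\Phi}_i^{\T}\bs{\Sigma}^{-1}\bs{\Phi}_i$, while \eqref{eq:cost} gives
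\begin{equation}
2\frac{\partial L}{\partial\gamma_i}=\|\bs{\Phi}_i^{\T}\bs{\Sigma}^{-1}\bs{y}\|^2-\operatorname{tr}(\bs{\Phi}_i^{\T}\bs{\Sigma}^{-1}\bs{\Phi}_i).
\end{equation}
Consequently,
\begin{equation}\label{eq:rho}
\rho_i^{(r)}\triangleq\frac{\gamma_i^{(r+1)}}{\gamma_i^{(r)}}=1+\frac2K\,\gamma_i^{(r)}\frac{\partial L}{\partial\gamma_i}(\bt^{(r)}).
\end{equation}

Putting $\bt=(\bg^{(r+1)},\ba^{(r)})$ in \eqref{eq:gain}, we obtain
\begin{equation}\label{eq:ratio}
\frac K2\sum_{i=1}^N\big(\rho_i^{(r)}-1-\log\rho_i^{(r)}\big)\le L(\bt^{(r+1)})-L(\bt^{(r)}).
\end{equation}
The sequence $L(\bt^{(r)})$ is nondecreasing, and it is bounded above because $\bs{\Sigma}\succeq\sigma^2\bs{I}$. So the right side of \eqref{eq:ratio} tends to zero. The function $\rho-1-\log\rho$ is nonnegative, and is bounded away from zero outside any neighborhood of $1$. Therefore $\rho_i^{(r)}\to1$ for each $i$.

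Next we show boundedness. The inequality $L(\bt^{(r)})\ge L(\bt^{(0)})$ bounds $|\bs{\Sigma}|$ along the iterates, and $|\bs{\Sigma}|\ge\sigma^{2(Km-1)}\gamma_i\|\bs{\Phi}_i\|_2^2$. As $\mathbb{H}$ is finite, there is a constant $B$ such that $\gamma_i^{(r)}\le B$ whenever $\bs{\Phi}_i(\ba^{(r)})\ne\bs{0}$. At such a step, $\gamma_i^{(r+1)}\le B\sup_s\rho_i^{(s)}<\infty$. At every other step, $\partial L/\partial\gamma_i=0$, and \eqref{eq:rho} leaves $\gamma_i$ unchanged. Hence the iterates are bounded and approach $\Omega$.

Finally, $L$ and $\nabla_{\bg}L$ are continuous on $[0,\infty)^N\times\mathbb{H}$. So $L$ equals $\lim_rL(\bt^{(r)})$ on $\Omega$, and taking subsequential limits in \eqref{eq:rho} gives \eqref{eq:slack}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{dlr}
A.~P. Dempster, N.~M. Laird, and D.~B. Rubin, ``Maximum likelihood from incomplete data via the EM algorithm,'' \emph{J. Roy. Statist. Soc. B}, vol.~39, no.~1, pp.~1--38, 1977.

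\bibitem{wu}
C.~F.~J. Wu, ``On the convergence properties of the EM algorithm,'' \emph{Ann. Statist.}, vol.~11, no.~1, pp.~95--103, 1983.

\bibitem{zangwill}
W.~I. Zangwill, \emph{Nonlinear Programming: A Unified Approach}. Englewood Cliffs, NJ: Prentice-Hall, 1969.

\bibitem{wipf}
D.~P. Wipf and B.~D. Rao, ``Sparse Bayesian learning for basis selection,'' \emph{IEEE Trans. Signal Process.}, vol.~52, no.~8, pp.~2153--2164, 2004.

\bibitem{jv}
G.~Joseph and P.~K. Varshney, ``State estimation of linear systems with sparse inputs and Markov-modulated missing outputs,'' in \emph{Proc. Eur. Signal Process. Conf.}, 2022, pp.~837--841.

\bibitem{joseph}
G.~Joseph, ``Convergence of expectation-maximization algorithm with mixed-integer optimization,'' arXiv:2401.17763, 2024.

\bibitem{ch}
S.~Chr\'etien and A.~O. Hero, ``On EM algorithms and their proximal generalizations,'' \emph{ESAIM Probab. Stat.}, vol.~12, pp.~308--326, 2008.

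\bibitem{rhl}
M.~Razaviyayn, M.~Hong, and Z.-Q. Luo, ``A unified convergence analysis of block successive minimization methods for nonsmooth optimization,'' \emph{SIAM J. Optim.}, vol.~23, no.~2, pp.~1126--1153, 2013. Numbering follows arXiv:1209.2385.

\bibitem{bp}
A.~Beck and D.~Pan, ``Convergence of an inexact majorization-minimization method for solving a class of composite optimization problems,'' in \emph{Large-Scale and Distributed Optimization}. Springer, 2018.

\bibitem{lange}
K.~Lange, J.-H. Won, A.~Landeros, and H.~Zhou, ``Nonconvex optimization via MM algorithms: Convergence theory,'' arXiv:2106.02805, 2021.

\bibitem{zygmund}
A.~Zygmund, ``Smooth functions,'' \emph{Duke Math. J.}, vol.~12, pp.~47--76, 1945.

\bibitem{kks}
F.~Kunstner, R.~Kumar, and M.~Schmidt, ``Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent,'' arXiv:2011.01170, 2020.

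\end{thebibliography}
\end{document}
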